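# Learning Causal Coarsenings from √d Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A coarsening summarizes a causal DAG on $d$ variables by a DAG over clusters of variables. Such a summary ought to be cheaper to learn than the model it summarizes. For dense graphs, however, existing guarantees need a sample size at least proportional to $d$. We show that the right order is $\sqrt d$ when the edges carry weak, independent Gaussian weights. The DAG is arbitrary, and its smooth symmetric mechanisms are unknown and may be nonlinear. We prove that (i) products of pairs of samples obey a *linear* causal model on the same DAG, so that $n$ samples do the work of $n^2$; (ii) the edges of the interventional coarsening can be recovered exactly from $O(\sqrt{d\log d})$ samples; and (iii) with no interventions and no given clusters, $O(\sqrt d)$ samples yield a bounded-size DAG that approximates the directed influence between every two sets of variables, provided the graph has bounded depth or the mechanisms satisfy a non-Gaussianity condition. Both rates are optimal and are attained in polynomial time. By contrast, detecting any one edge of a linear Gaussian model of this kind takes $\Omega(d)$ samples.

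## 1 Introduction

Many causal questions concern populations of variables: which group of neurons drives which, or how one module of genes regulates another. In such systems a variable may have thousands of weak causes, and there are usually far fewer samples than variables. The fine-grained graph is then out of reach, which is a main reason to want a coarse-grained one.

Madaleno, Misra and Markham (2026) formalize this goal through *coarsenings*. Their algorithm RePaRe learns clusters from interventions and then finds edges between the clusters by conditional independence tests. It is consistent in the large-sample limit, but its edge test regresses on whole clusters and degenerates once they contain more variables than there are samples. The authors identify the need for $n$ to grow with $d$ as their main limitation. This leaves a basic question open: *can a causal abstraction be learned from data that are too scarce to reveal any of the underlying edges?*

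We study this question for models whose graph is arbitrary and whose weights are weak and drawn independently. Random weights are a standard way to say that a mechanism is not tuned to its inputs. Our approach rests on a simple observation. If two samples look alike on the parents of a variable, they tend to look alike on that variable, whatever the signs of the weights. Similarity between samples therefore flows along the causal graph, and $n$ samples supply $\binom n2$ similarities.

Several lines of work are close to ours. The trace method uses independent mechanisms to orient an edge between two given groups (Janzing et al., 2010), with a noiseless theory for $n$ proportional to $d$ (Zscheischler et al., 2011). Products of pairs of samples are the basis of Haseman–Elston regression (Haseman and Elston, 1972). They estimate the explained variance of a single regression from $O(\sqrt d)$ samples when the covariance of the predictors is known (Dicker, 2014). With unknown covariance and worst-case coefficients, the exponent needed for that task tends to $1$ as the error tends to $0$ (Kong and Valiant, 2018). Appendix A discusses further connections.

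Our main contribution is to determine how the sample complexity of learning a coarsening depends on $d$. We show:

1. Pair products turn an unknown nonlinear causal model into a linear one, whose covariance can be estimated in cut norm from $O(\sqrt d)$ samples (Theorem 5).
2. The edges of the interventional coarsening take $\Theta(\sqrt{d\log d}/\delta)$ samples to recover, where $\delta$ is their minimum strength (Corollary 7 and Theorem 12).
3. Under either of two orientability conditions, clusters, edges and directions can be learned together, to any fixed accuracy, from $\Theta(\sqrt d)$ observational samples (Theorems 10 and 12).

None of these results assumes sparsity, block structure or equal noise variances. To our knowledge, they are the first guarantees for learning dense causal structure from $o(d)$ observational samples.

Section 2 introduces the model and the pair lift. Section 3 gives the algorithms, Section 4 the lower bounds, and Section 5 the limitations. Proofs are in Appendix B.

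## 2 Coarsening Diffuse Causal Models

Let $G=(V,E)$ be a DAG with $V=[d]$. A partition of $V$ induces a graph on its parts, with an edge $\pi\to\pi'$ between distinct parts whenever $G$ has an edge from $\pi$ to $\pi'$. This graph is a *coarsening* if it is acyclic. The *depth* of $G$ is the number of edges on its longest directed path.

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_p$ for the $\ell_p$ norm. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. The constants $C,C_0,c>0$ depend only on the parameter $L\ge2$ below, and $C_h,c_h$ may also depend on $h$. The values of $C$ and $c$ may change between occurrences.

### 2.1 Diffuse Models

We consider structural equations
$$X_v=f_v\Big(\sum_{u\in\operatorname{pa}(v)}w_{vu}X_u,\;e_v\Big),\qquad e_v\overset{\text{iid}}{\sim}N(0,1).$$

**Assumption 1 (diffuse model).**

1. *Weak independent weights:* the $w_{vu}\sim N(0,\beta_{vu})$ are independent of each other and of the noise. We have $0<\beta_{vu}\le L/d$ if $u\to v$, and $\beta_{vu}=0$ otherwise.
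2. *Smooth symmetric mechanisms:* each $f_v$ is $C^2$, satisfies $f_v(-a,-e)=-f_v(a,e)$, and has first and second partial derivatives bounded by $L$.
3. *Non-degeneracy:* define recursively
$$q_v=\sum_u\beta_{vu}\sigma_u^2,\quad U_v=f_v(a,e),\quad \dot U_v=\partial_1f_v(a,e),\quad \sigma_v^2=\mathbb EU_v^2,\quad \gamma_v=(\mathbb E\dot U_v)^2,$$
where $a\sim N(0,q_v)$ and $e\sim N(0,1)$ are independent. Then $\sigma_v^2\ge1/L$ and $\gamma_v\ge 1/L$.

Assumption 1 is in force throughout. The weights are drawn once, and the learner sees $n$ independent samples from the resulting model. It knows $L$ but not $G$, $\beta$, $w$ or $f$. Probabilities are over both weights and samples. The scale $1/d$ is the one at which a variable with order $d$ parents receives a total input of order one.

**Definition 2.** The *influence matrix* $B$ has entries $B_{vu}=\gamma_v\beta_{vu}\sigma_u^2/\sigma_v^2$. The *influence* of a set $A$ on a set $A'$ is $\sum_{u\in A,\,v\in A'}B_{vu}$.

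Thus $B\ge0$, and $B_{vu}>0$ exactly when $u\to v$.

**Example 3.** In a linear Gaussian model, $f_v(a,e)=a+\omega_ve$. Then $\gamma_v=1$ and $\sigma_v^2=\mathbb EX_v^2$. So $B_{vu}$ is the mean square of the standardized coefficient $w_{vu}\sigma_u/\sigma_v$, and $\sum_uB_{vu}$ is the share of $\mathbb EX_v^2$ that is due to the parents of $v$.

### 2.2 Approximate Coarsenings

A general DAG has no planted clusters, so we need to say when a small graph summarizes it well. We use the normalized cut norm
$$\|A\|_\square=\frac1d\max_{s,t\in[-1,1]^d}s^\top At .$$

**Definition 4.** Let $G'$ be a DAG on the parts of a partition of $V$, with positive edge labels. Put $B^{G'}_{vu}=\theta/d$ if the part of $u$ has an edge labeled $\theta$ to the part of $v$, and put $B^{G'}_{vu}=0$ otherwise. We call $G'$ an *$\varepsilon$-coarsening* if $\|B-B^{G'}\|_\square\le\varepsilon$.

An $\varepsilon$-coarsening gives the influence of every set on every other set to within $\varepsilon d$. It therefore estimates the edge weights of all coarsenings of $G$ at once.

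Its own partition is also nearly valid. It defines a coarsening once we delete edges of total influence at most $C\varepsilon\log(2/\varepsilon)d$. To see this, order $V$ so that $B^{G'}$ is upper triangular and apply Lemma 17 to $B-B^{G'}$.

### 2.3 The Pair Lift

Let $x_v\in\mathbb R^n$ hold the samples of $X_v$, and let $N=\binom n2$. The *pair lift* of $x\in\mathbb R^n$ is
$$\ell(x)=(x^ix^j)_{i<j}\in\mathbb R^N .$$

To detect directions we also fix a known odd $C^2$ function $\phi$ whose first two derivatives are bounded by $L$, such as $\phi=\sin$. Let $\tilde x_v=\sqrt n\,x_v/|x_v|$. Let $\check x_v$ be the component of $\phi(x_v)$ orthogonal to $x_v$, where $\phi$ acts entrywise. Our statistics are the $d\times d$ matrices
$$\hat M_{vu}=\frac{\langle\ell(\tilde x_v),\ell(\tilde x_u)\rangle}N,\qquad \hat J_{vu}=\frac{\langle\ell(\check x_v),\ell(\tilde x_u)\rangle}N .$$
They can be computed in time $O(nd^2)$, because
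$$2\langle\ell(x),\ell(y)\rangle=\langle x,y\rangle^2-\sum_i(x^iy^i)^2. \tag{1}$$

To describe their limits, put $M(B)=(I-B)^{-1}(I-B)^{-\top}$ and
$$\psi_v(x)=\phi(x)-\frac{\mathbb E[U_v\phi(U_v)]}{\sigma_v^2}\,x,\qquad \kappa_v=\big(\mathbb E[\psi_v'(U_v)\dot U_v]\big)^2 .$$
Let $\Lambda$ be diagonal, with $\Lambda_{vv}=\kappa_v\sigma_v^2/\gamma_v$ if $v$ has parents and $\Lambda_{vv}=1$ otherwise.

**Theorem 5 (lifting).** *If $C\sqrt d\le n\le d$, then with probability at least $1-C/d$,*
$$\|\hat M-M(B)\|_\square+\|\hat J-\Lambda B\,M(B)\|_\square\le C\eta,\qquad\text{where }\ \eta=\frac{\sqrt d}{n}+\frac{\log d}{d^{1/4}} .$$

The matrix $M(B)$ is the covariance of a linear causal model on $G$ with nonnegative coefficients $B$ and unit noise variances. The unknown signs, scales and nonlinearities have all been absorbed into $B$.

The proof exposes the data one variable at a time, in causal order. With variables scaled so that $\sigma_v=1$, averaging over the weights into $v$ gives $\ell(x_v)\approx\sum_uB_{vu}\ell(x_u)+z_v$, where the $z_v$ are martingale differences. These $d$ vectors lie in $\mathbb R^N$, and they are nearly orthogonal once $N$ is large compared with $d$.

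## 3 Learning Coarsenings

Both algorithms below compute their statistics from the first $\min(n,d)$ samples.

### 3.1 Interventional Coarsenings

Suppose first that we are given parts $\pi_1,\dots,\pi_k$ such that no edge runs from a later part to an earlier one. The parts may have any sizes and any internal structure. Define the *strength* of a coarse edge $\pi_i\to\pi_j$ as
$$\max_{v\in\pi_j}\sum_{u\in\pi_i}B_{vu}.$$
Algorithm 1 replaces the conditional independence test of RePaRe by a regression in the lifted model.

> **Algorithm 1: Coarse edges by lifted regression**
>
> **Input:** $\hat M$, ordered parts $\pi_1,\dots,\pi_k$, threshold $\delta$.
>
> For each $i<j$, with $A=\pi_1\cup\dots\cup\pi_{j-1}$:
> 1. Let $b\in\mathbb R^A$ be the lexicographically first minimizer of $|\hat M_{AA}b-\mathbf 1_{\pi_i}|_1$ subject to $|b|_\infty\le C_0$.
> 2. Output $\pi_i\to\pi_j$ if $\max_{v\in\pi_j}\hat M_{vA}b>\delta/2$.

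Step 1 is a linear program, so the algorithm runs in polynomial time.

**Theorem 6.** *Let $Cd^{-1/4}\log d\le\delta\le1$ and $n\ge C\sqrt{d\log d}/\delta$. With probability at least $1-C/d$, Algorithm 1 outputs every coarse edge of strength at least $\delta$ and no false edge.*

Interventions supply the ordered parts. Let $\mathcal I$ be a family of interventions that includes the observational regime. Each $I\in\mathcal I$ changes the mechanisms of an unknown set of targets and leaves the rest of the model as it is.

The *signature* of $v$ is the set of interventions that target $v$ or one of its ancestors. The *interventional coarsening* $G^{\mathcal I}$ groups variables by signature. This is the partition that RePaRe computes. For single-target interventions it agrees with the definition by intervened ancestors in Madaleno, Misra and Markham (2026).

Call the interventions *$\delta$-sound* if, given the weights, each one moves the law of every target and every descendant of a target by at least $\delta$ in Kolmogorov distance.

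**Corollary 7.** *Let $\delta$ and the observational sample size $n$ be as in Theorem 6. Suppose that:*

- *every edge of $G^{\mathcal I}$ has strength at least $\delta$;*
- *the interventions are $\delta$-sound with probability at least $1-p_0$;*
- *each regime has at least $C\delta^{-2}\log(d|\mathcal I|)$ samples.*

*Then $G^{\mathcal I}$ can be recovered exactly, in polynomial time, with probability at least $1-p_0-C/d$.*

### 3.2 Observational Coarsenings

Now suppose that neither clusters nor an order are given. An exactly known $M(B)$ would determine $B$, since the lifted model has equal noise variances (Peters and Bühlmann, 2014). That argument uses diagonal entries to precision $1/d$, which the cut norm does not see. Some further condition is necessary (Proposition 13), and either of the following suffices.

**Assumption 8 (orientability).** One of the following holds, and the learner knows which:

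- (a) *Bounded depth:* $G$ has depth at most a known number $h$.
- (b) *Non-Gaussianity:* $\kappa_v\ge1/L$ for every $v$ that has parents.

**Example 9.** Condition (a) allows any mechanisms, including linear Gaussian ones with unknown and unequal noise variances.

Condition (b) allows any DAG. For a linear mechanism with additive noise,
$$\kappa_v=\big(\mathbb E\phi'(U_v)-\mathbb E[U_v\phi(U_v)]/\sigma_v^2\big)^2,$$
which is the square of the usual measure of non-Gaussianity in FastICA (Hyvärinen, 1999).

For a nonlinear example, take $f_v(a,e)=\tanh(a+\omega e)$ with $\omega>0$, and take $\phi=\sin$. Write $T=a+\omega e$ and $U=\tanh T$. Stein's identity gives $\mathbb E[\psi'(U)\dot U]=\mathbb E[T\psi(U)]/\mathbb ET^2$. Reweight the law of $U$ in proportion to $U^2$. Under the new law, $\psi(U)/U$ has mean zero. It is strictly decreasing in $|U|$, while $T/U$ is strictly increasing in $|U|$. Hence $\mathbb E[T\psi(U)]<0$, and $\kappa_v>0$.

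> **Algorithm 2: A coarsening from observational data**
>
> **Input:** $\hat M$, $\hat J$, resolution $\zeta$. In case (a), omit everything that involves $\hat J$, $S_2$ or $\Lambda'$.
>
> 1. Compress $\hat M-I$ and $\hat J$ to matrices $S_1,S_2$ that are constant on the blocks of a partition $\mathcal C$ with a bounded number of cells.
> 2. List candidates $(G',\Lambda')$. Here $G'$ is a labeled DAG on a refinement of $\mathcal C$, of depth at most $h$ in case (a). The matrix $\Lambda'$ is diagonal and constant on each part.
> 3. With $B'=B^{G'}$, return the $G'$ of a candidate that minimizes
> $$\|M(B')-I-S_1\|_\square+\|\Lambda'B'M(B')-S_2\|_\square .$$

Appendix B.5 specifies the compression and the list. The length of the list does not depend on $d$.

**Theorem 10.** *Let $0<\varepsilon<1$ and let Assumption 8 hold. There are $d_0$ and $k_0$, depending only on $\varepsilon$, $L$ and (in case (a)) $h$, with the following property. Suppose that $d\ge d_0$ and*
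$$n\ge C_h\,\varepsilon^{-2^h}\sqrt d\ \ \text{ in case (a)},\qquad n\ge C\,\frac{\log(2/\varepsilon)}{\varepsilon}\sqrt d\ \ \text{ in case (b)} .$$
*Then, for a suitable $\zeta$, Algorithm 2 returns an $\varepsilon$-coarsening with at most $k_0$ parts, with probability at least $1-C/d$. Its run time is polynomial in $d$, with a degree that does not depend on $\varepsilon$, $L$ or $h$.*

When the system does have distinct modules, this recovers them. Call a labeled DAG *separated* if:

- each part has at least $d/L$ variables;
- its labels lie in $[1/L,L]$;
- any two parts differ by at least $1/L$ in their label to, or from, some part, where non-edges have label $0$.

**Corollary 11.** *For every $\mu\in(0,1)$ there is $\varepsilon_0(\mu,L)>0$ with the following property. Suppose that Assumption 8 holds and the model has a separated $\varepsilon_0$-coarsening $G^*$. Then, for large $d$ and with probability at least $1-C/d$, $O(\sqrt d)$ observational samples recover the directed edges of $G^*$ exactly and its partition up to $\mu d$ variables.*

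## 4 Lower Bounds

The next theorem applies to all procedures, whatever their run time. Success means success with probability at least $2/3$ on every model in the class. We take $L$ to be at least a suitable absolute constant, and $d$ to be large.

**Theorem 12.**

1. *Let $d^{-1/4}\le\delta\le1/4$. Recovering $G^{\mathcal I}$, when its edges have strength at least $\delta$ and the interventions are $\delta$-sound, needs $n\ge c\sqrt{d\log d}/\delta$ observational samples. This holds even with unlimited interventional samples.*
2. *Let $\varepsilon\le c$. Estimating $B$ to within $\varepsilon$ in cut norm needs $n\ge c\sqrt d/\varepsilon$. This holds for linear Gaussian models of depth one. It also holds for models of depth one that satisfy Assumption 8(b) with $\phi=\sin$.*
3. *Take any linear Gaussian diffuse model with all $\omega_v^2\ge1/L$, and any one of its edges. Testing this model against the model with that edge deleted needs $n\ge cd$.*

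So the observational sample size in Corollary 7 is optimal up to a constant. Theorem 10 is optimal in $d$, and in case (b) it is optimal in $\varepsilon$ up to a logarithm. Part 3 shows that, for linear Gaussian models, the abstraction is learned throughout a range of sample sizes in which no single edge can be detected.

**Proposition 13.** *Without Assumption 8, no sample size suffices to estimate $B$ to within a small absolute constant in cut norm from observational data.*

## 5 Discussion and Limitations

In diffuse models, abstraction lowers the sample size needed for causal discovery from order $d$ to order $\sqrt d$. The saving comes from the pair lift, under which many weak effects of random sign add up instead of canceling.

The main restriction is Assumption 1. We use independence, centering and Gaussianity of the weights. The model excludes strong individual edges, asymmetric mechanisms, latent variables and feedback. The error $\varepsilon d$ in Theorem 10 is additive, so that theorem says nothing about small sets of variables. Theorem 6 does detect influence on a single variable. In Corollary 7, a constant soundness margin at descendants generally calls for interventions that target many variables.

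Our results are theoretical, and we report no experiments. The constants grow quickly with $L$. The list in Algorithm 2 is doubly exponential in $\zeta^{-2}$, so a practical version would need a different search. We do not know whether the factor $\varepsilon^{-2^h}$ in case (a) is necessary. It would also be useful to treat models that combine a diffuse background with a few strong edges.

## References

- Aben, N., et al. (2018). iTOP: inferring the topology of omics data. *Bioinformatics* 34.
- Adamczak, R. (2015). A note on the Hanson–Wright inequality for random vectors with dependencies. *Electron. Commun. Probab.* 20. Theorem numbering as in arXiv:1409.8457.
- Aitchison, L., Yang, A. and Ober, S. (2021). Deep kernel processes. *ICML*.
- Alon, N. and Naor, A. (2006). Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.* 35.
- Anand, T., Ribeiro, A., Tian, J. and Bareinboim, E. (2023). Causal effect identification in cluster DAGs. *AAAI*.
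- Berthet, Q., Rigollet, P. and Srivastava, P. (2019). Exact recovery in the Ising blockmodel. *Ann. Statist.* 47.
- Bunea, F., Giraud, C., Luo, X., Royer, M. and Verzelen, N. (2020). Model assisted variable clustering. *Ann. Statist.* 48.
- Chevallier, J. and Ost, G. (2024). Community detection for binary graphical models in high dimension. arXiv:2411.15627.
- Dicker, L. (2014). Variance estimation in high-dimensional linear models. *Biometrika* 101.
- Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica* 19.
- Geiger, D. and Heckerman, D. (2002). Parameter priors for directed acyclic graphical models and the characterization of several probability distributions. *Ann. Statist.* 30.
- Haseman, J. and Elston, R. (1972). The investigation of linkage between a quantitative trait and a marker locus. *Behav. Genet.* 2.
- Hyvärinen, A. (1999). Fast and robust fixed-point algorithms for independent component analysis. *IEEE Trans. Neural Netw.* 10.
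- Hyvärinen, A. and Smith, S. (2013). Pairwise likelihood ratios for estimation of non-Gaussian structural equation models. *JMLR* 14.
- Janzing, D., Hoyer, P. and Schölkopf, B. (2010). Telling cause from effect based on high-dimensional observations. *ICML*.
- Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *JMLR* 15.
- Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.
- Kwapień, S. and Pełczyński, A. (1970). The main triangle projection in matrix spaces and its applications. *Studia Math.* 34.
- Madaleno, F., Misra, P. and Markham, A. (2026). Coarsening causal DAG models. arXiv:2601.10531.
- Madaleno, F., Pereira, F. and Markham, A. (2026). Coarsening linear non-Gaussian causal models with cycles. arXiv:2605.10163.
- Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.
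- Oh, S., Han, S. and Park, G. (2026). The statistical cost of causal discovery with feedback. arXiv:2609.34050.
- Peters, J. and Bühlmann, P. (2014). Identifiability of Gaussian structural equation models with equal error variances. *Biometrika* 101.
- Poole, B., et al. (2016). Exponential expressivity in deep neural networks through transient chaos. *NeurIPS*.
- Shiragur, K., Zhang, J. and Uhler, C. (2024). Causal discovery with fewer conditional independence tests. *ICML*.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Verzelen, N. and Villers, F. (2010). Goodness-of-fit tests for high-dimensional Gaussian linear models. *Ann. Statist.* 38.
- Wahl, J., Ninad, U. and Runge, J. (2024). Foundations of causal discovery on groups of variables. *J. Causal Inference* 12.
- Zscheischler, J., Janzing, D. and Zhang, K. (2011). Testing whether linear equations are causal: a free probability theory approach. *UAI*.

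# Supplementary Material

## A Additional Related Work

**Coarse causal graphs.** Work on cluster DAGs takes the clusters as given (Anand et al., 2023; Wahl et al., 2024). Shiragur et al. (2024) learn a partition with polynomially many exact independence tests, whose conditioning sets may have order $d$ variables. Madaleno, Pereira and Markham (2026) and Oh et al. (2026) give sample bounds for the graph of strongly connected components of a linear non-Gaussian model. Our results concern influence that is spread over edges too weak to be estimated one by one.

**Gram matrices and communities.** The passage of inner products through wide random layers is well known (Poole et al., 2016; Aitchison et al., 2021). Lemma 16 linearizes this recursion on an arbitrary DAG. Partial correlations between Gram matrices have been used to relate given groups of variables (Aben et al., 2018). Communities of variables can be recovered when couplings or covariances have block structure (Berthet et al., 2019; Bunea et al., 2020; Chevallier and Ost, 2024). Our couplings have mean zero, no block structure is assumed, and the target is directed.

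**Borrowed techniques.** Orienting edges by nonlinear correlations follows Hyvärinen and Smith (2013). The approximate inverse in Algorithm 1 resembles the debiasing step of Javanmard and Montanari (2014). The compression in Algorithm 2 is the weak regularity argument of Frieze and Kannan (1999). Lemma 17 is the classical dyadic bound for triangular truncation (Kwapień and Pełczyński, 1970). The $\sqrt d$ barrier for testing one dense regression appears in Verzelen and Villers (2010). Proposition 13 uses the Wishart invariance studied by Geiger and Heckerman (2002).

## B Proofs for Results in the Main Text

### B.1 Preliminaries

We may assume that $d$ is large, since otherwise a probability bound $1-C/d$ is empty. Number $V$ in a topological order. We use the discrete Gronwall inequality: if $t_v\ge0$ and $t_v\le\alpha+\frac Kd\sum_{u<v}t_u$ for all $v\le d$, then $t_v\le\alpha e^K$.

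Since $|f_v(a,e)|\le L(|a|+|e|)$, we have $\sigma_v^2\le2L^2(1+q_v)$. Gronwall's inequality gives $\sigma_v\le C$.

Replace $X_v$ by $X_v/\sigma_v$, $f_v$ by $f_v/\sigma_v$ and $w_{vu}$ by $w_{vu}\sigma_u$. At node $v$, replace $\phi$ by $\phi(\sigma_v\,\cdot)$. This leaves $B,\Lambda,\hat M,\hat J$ unchanged. After enlarging $L$, we may therefore assume $\sigma_v=1$, so that
$$B=\operatorname{diag}(\gamma)\beta,\qquad \Lambda B=\operatorname{diag}(\kappa)\beta,\qquad q_v=\sum_u\beta_{vu}.$$

Call a matrix *diffuse* if its entries are at most $C/d$ in absolute value. We use two facts.

**(F1)** Multiplying on either side by a diffuse matrix increases the cut norm by a factor of at most $C$. For a diagonal matrix $D$ the factor is at most $\max_v|D_{vv}|$. Indeed, these matrices map the cube $[-1,1]^d$ into the corresponding multiple of the cube.

**(F2)** Let $B'$ be diffuse with acyclic support, and write $P'=(I-B')^{-1}=I+Q'$. Applying Gronwall's inequality to the columns of $Q'=B'+B'Q'$ shows that $Q'$ is diffuse. If $B'\ge0$, then $Q'\ge B'$ entrywise. For two such matrices, $P'-P''=P'(B'-B'')P''$. Hence
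$$\|M(B')-M(B'')\|_\square\le C\|B'-B''\|_\square .$$

We write $P=(I-B)^{-1}$ and $M=M(B)$.

### B.2 The Lifting Theorem

A *feature* is one of the three families $g=(g_v)_v$ given by $g_v=\mathrm{id}$, $g_v=\psi_v$ or $g_v=\mathrm{id}+\psi_v$. Each $g_v\circ f_v$ is odd, and its first and second derivatives are bounded by $C$.

Put $x_v^g=g_v(x_v)$ and $y_v^g=\ell(x_v^g)$. We omit the superscript when $g=\mathrm{id}$. Let $\mathcal F_v$ be the $\sigma$-field generated by $x_1,\dots,x_v$, and put
$$\xi_v^g=x_v^g(x_v^g)^\top-\mathbb E\big[x_v^g(x_v^g)^\top\mid\mathcal F_{v-1}\big].$$

Let $\mathcal E_v\in\mathcal F_{v-1}$ be the event that $\|\sum_{u<v}x_u^g(x_u^g)^\top\|\le C_1d$ for all three features. These events decrease with $v$. Put $\mathcal E=\mathcal E_{d+1}$.

**Lemma 14.** *If $n\le d$, then $\mathbb P(\mathcal E)\ge1-Ce^{-cd}$ for a suitable $C_1=C_1(L)$.*

*Proof.* Let $W=(w_{vu})$. Consider a $p\times p$ matrix with independent centered Gaussian entries of variance at most $L/d$. It has norm at most $C\sqrt{p/d}$ with probability at least $1-2e^{-p}$ (Vershynin, 2018, Theorem 4.4.5).

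Split $[d]$ into a large constant number of consecutive intervals $J$ of nearly equal length. With probability at least $1-Ce^{-cd}$, we have $\|W\|\le C$ and $\|W_{JJ}\|\le1/(2L)$ for every $J$. Fix such a $W$.

Let $X,X'\in\mathbb R^d$ solve the structural equations for noise vectors $e,e'$. Then
$$|X_J-X'_J|\le\tfrac12|X_J-X'_J|+C|X_{<J}-X'_{<J}|+L|e-e'|,$$
where $<\!J$ denotes the earlier intervals. Induction over the intervals gives $|X-X'|\le C|e-e'|$.

Thus $(g_v(X_v))_v$ is an odd $C$-Lipschitz function of a standard Gaussian vector. It is therefore centered, and its inner product with any unit vector is $C$-subgaussian.

Given $W$, the samples are independent. So the $d\times n$ matrix $A$ with rows $x_v^g$ has $s^\top At$ $C$-subgaussian for all unit vectors $s,t$. A union bound over $1/4$-nets, which have at most $9^d$ and $9^n$ points, gives $\|A\|\le C\sqrt d$ with probability at least $1-2e^{-d}$. ∎

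The weights into $v$ and the noise at $v$ are independent of $\mathcal F_{v-1}$. Given $\mathcal F_{v-1}$, the vector of inputs $\sum_uw_{vu}x_u$ therefore has law $N(0,\Gamma_v)$, where
$$\Gamma_v=\sum_u\beta_{vu}x_ux_u^\top .$$
On $\mathcal E_v$ we have $\|\Gamma_v\|\le C$. On that event, $x_v^g$ is conditionally distributed as an odd $C$-Lipschitz function of a standard Gaussian vector. In particular it is conditionally centered, and
$$\big\|\mathbb E[x_v^g(x_v^g)^\top\mid\mathcal F_{v-1}]\big\|\le C. \tag{2}$$

**Lemma 15.** *Let $A_v$ be $\mathcal F_{v-1}$-measurable symmetric $n\times n$ matrices, and let $\alpha_1,\alpha_2,\tau>0$ be deterministic. With probability at most $2e^{-\tau}$, all of the following hold:*
$$\mathcal E,\qquad \sum_v\|A_v\|_F^2\le\alpha_1^2,\qquad\max_v\|A_v\|\le\alpha_2,\qquad\Big|\sum_v\langle A_v,\xi_v^g\rangle\Big|>C(\alpha_1\sqrt\tau+\alpha_2\tau).$$

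*Proof.* We use Theorem 2.3 of Adamczak (2015). Let $x$ be a centered random vector such that $\mathbb P(|F(x)-\mathbb EF(x)|\ge t)\le2e^{-t^2/K^2}$ for every $1$-Lipschitz $F$ and every $t>0$. Then, for every matrix $A$,
$$\mathbb P\big(|x^\top Ax-\mathbb Ex^\top Ax|\ge t\big)\le2\exp\Big(-c\min\Big\{\frac{t^2}{K^4\|A\|_F^2},\frac t{K^2\|A\|}\Big\}\Big).$$

By Gaussian concentration, this applies conditionally to $x_v^g$ on $\mathcal E_v$, with $K\le C$. So the conditional $L^p$ norm of $\langle A_v,\xi_v^g\rangle$ is at most $C(\sqrt p\,\|A_v\|_F+p\|A_v\|)$. Expanding the exponential gives, on $\mathcal E_v$,
$$\mathbb E\big[e^{\lambda\langle A_v,\xi^g_v\rangle}\mid\mathcal F_{v-1}\big]\le e^{C\lambda^2\|A_v\|_F^2}\qquad\text{for }|\lambda|\le c/\|A_v\| .$$

Put $A_v'=A_v$ if $\mathcal E_v$ holds, $\|A_v\|\le\alpha_2$ and $\sum_{u\le v}\|A_u\|_F^2\le\alpha_1^2$. Put $A'_v=0$ otherwise. These matrices are $\mathcal F_{v-1}$-measurable. For $|\lambda|\le c/\alpha_2$, the process
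$$\exp\sum_{u\le v}\big(\lambda\langle A_u',\xi_u^g\rangle-C\lambda^2\|A_u'\|_F^2\big)$$
is a supermartingale. Hence $\mathbb E\exp(\lambda\sum_v\langle A_v',\xi_v^g\rangle)\le e^{C\lambda^2\alpha_1^2}$. Chernoff's bound gives the claim, since $A_v'=A_v$ for all $v$ on the event in question. ∎

Put $\rho=\sqrt{(\log d)/d}$ and $\rho'=\sqrt{(\log d)/n}$. For $\sqrt d\le n\le d$ we have $\rho\le\rho'\le\eta$ and $\sqrt d\,\rho^{3/2}\le\eta$.

Let $z_v^g\in\mathbb R^N$ list the entries of $\xi_v^g$ above the diagonal. Let $\gamma_v^g=(\mathbb E[g_v'(U_v)\dot U_v])^2$, so that $\gamma_v^{\mathrm{id}}=\gamma_v$ and $\gamma_v^\psi=\kappa_v$.

**Lemma 16 (lifted equations).** *Let $\sqrt d\le n\le d$. With probability at least $1-C/d$, the event $\mathcal E$ holds and, for every $v$ and every feature $g$,*
$$y_v^g=\gamma_v^g\sum_u\beta_{vu}y_u+z_v^g+r_v^g,\qquad|r_v^g|_\infty\le C\rho^{3/2},\qquad|y_v^g-z_v^g|_\infty\le C\rho, \tag{3}$$
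$$|x_v^g|^2/n=\mathbb Eg_v(U_v)^2+O(\rho'),\qquad|x_v^g|_\infty^2\le C\log d. \tag{4}$$

*Proof.* We first compute the conditional second moments of $x_v^g$. Write $F=g_v\circ f_v$.

The $i$-th diagonal moment is $m(\Gamma_v^{ii})$, where $m(q)=\mathbb EF(a,e)^2$ for $a\sim N(0,q)$. The heat equation gives $m'(q)=\mathbb E[(\partial_1F)^2+F\,\partial_1^2F]$. So $m$ is $C$-Lipschitz on $[0,C]$.

For $i\ne j$, the $(i,j)$ moment is $\mathbb E\bar F(a^i)\bar F(a^j)$. Here $(a^i)_i\sim N(0,\Gamma_v)$, and $\bar F(a)=\mathbb E_eF(a,e)$ is odd. Regard this moment as a function $\Psi(t)$ of the covariance $t$ of $a^i$ and $a^j$, with their variances fixed. Then $\Psi(0)=0$, and Gaussian integration by parts gives
$$\Psi'(t)=\mathbb E\bar F'(a^i)\bar F'(a^j),\qquad\Psi''(t)=\mathbb E\bar F''(a^i)\bar F''(a^j).$$
Hence
$$|\Psi(t)|\le C|t|,\qquad\Psi(t)=t\;\mathbb E\bar F'(a^i)\,\mathbb E\bar F'(a^j)+O(t^2). \tag{5}$$

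Next we control $\Gamma_v$. Apply Lemma 15 with $\alpha_1=C/\sqrt d$, $\alpha_2=C/d$ and $\tau=5\log d$, and take a union bound over at most $d^3$ entries. With probability at least $1-C/d$, the event $\mathcal E$ holds and every entry of every matrix $\sum_u\beta_{vu}\xi_u$ is $O(\rho)$.

Let $t_v$ be the largest absolute entry of $\Gamma_v-q_vI$. We have
$$\Gamma_v-q_vI=\sum_u\beta_{vu}\xi_u+\sum_u\beta_{vu}\big(\mathbb E[x_ux_u^\top\mid\mathcal F_{u-1}]-I\big).$$
Since $\sigma_u=1$, the two moment computations bound each entry of the last bracket by $Ct_u$. So $t_v\le C\rho+\frac Cd\sum_{u<v}t_u$, and Gronwall's inequality gives $t_v\le C\rho$.

Since $\bar F'$ is Lipschitz and $|\sqrt{\Gamma_v^{ii}}-\sqrt{q_v}|\le C\sqrt\rho$, we get
$$\mathbb E\bar F'(a^i)=\mathbb E[g_v'(U_v)\dot U_v]+O(\sqrt\rho).$$
By (5), the $(i,j)$ conditional moment is $\gamma_v^g\Gamma_v^{ij}+O(\rho^{3/2})$, and it is $O(\rho)$. The entries of $\Gamma_v$ above the diagonal form the vector $\sum_u\beta_{vu}y_u$. This proves (3).

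For (4), apply Lemma 15 with $\tau=5\log d$ and only one nonzero matrix $A_v$. Take it to be $I$ for the first claim, and the projection on one coordinate for the second. The diagonal conditional moments are $\mathbb Eg_v(U_v)^2+O(\rho)$, and a union bound finishes the proof. ∎

For $T\in\mathbb R^N$, let $[T]$ be the symmetric $n\times n$ matrix with zero diagonal and entries $T/2$ off the diagonal. Then $\langle T,z_v^g\rangle=\langle[T],\xi_v^g\rangle$ and $\|[T]\|_F\le|T|$. Deleting the diagonal of a matrix at most doubles its operator norm. So on $\mathcal E$, by (2),
$$\Big\|\Big[\sum_ut_uy_u^g\Big]\Big\|+\Big\|\Big[\sum_ut_uz_u^g\Big]\Big\|\le Cd\,|t|_\infty\qquad\text{for all }t\in\mathbb R^d. \tag{6}$$

**Proof of Theorem 5.** We work on the event of Lemma 16. Let $Y^g,Z^g,R^g$ be the $d\times N$ matrices with rows $y_v^g,z_v^g,r_v^g$.

*Step 1: diagonal terms.* By construction, $\mathbb E[\psi_v(U_v)U_v]=0$. Applying (4) to all three features therefore gives $\langle x_v^\psi,x_v\rangle/n=O(\rho')$. Now use (1) and (4), and pass from $y$ to $z$ by the last bound in (3). This gives
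$$|z_v|^2/N=1+O(\rho'),\qquad\langle z_v^\psi,z_v\rangle/N=O(\rho'),\qquad|z_v^g|^2\le KN \tag{7}$$
for a constant $K=K(L)$.

*Step 2: off-diagonal terms.* Fix features $g,g'$, sign vectors $s,t\in\{\pm1\}^d$ and an index $m\le d$. Put
$$T_v=\sum_{u\le v}t_uz_u^g,\qquad \Xi_m=\sum_{v\le m}s_v\langle T_{v-1},z_v^{g'}\rangle .$$
Apply Lemma 15 with $A_v=s_v[T_{v-1}]$ for $v\le m$ and $A_v=0$ for $v>m$. Take $\alpha_1^2=2KNd^2$ and $\tau=3d$, and take $\alpha_2=Cd$ from (6).

There are $9d\cdot4^d$ choices of $(g,g',s,t,m)$. So, outside an event of probability $Ce^{-cd}$, the following holds for all of them:
$$\max_{v<m}|T_v|^2\le2KNd\quad\Longrightarrow\quad|\Xi_m|\le C\big(d\sqrt{Nd}+d^2\big)\le CNd\,\frac{\sqrt d}n. \tag{8}$$

When $s=t$ and $g=g'$, we have $|T_m|^2=\sum_{v\le m}|z_v^g|^2+2\Xi_m$. Choose the constant in $n\ge C\sqrt d$ so that the last bound in (8) is at most $KNd/2$. Induction on $m$, using (7) and (8), gives $|T_m|^2\le2KNd$ for all $m,t,g$. The premise of (8) thus always holds.

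Apply (8) with $m=d$, and again with the roles of $(t,g)$ and $(s,g')$ exchanged. The cut norm is attained at sign vectors. So the off-diagonal part of $Z^{g'}(Z^g)^\top/N$ has cut norm at most $C\sqrt d/n$.

*Step 3: remainders.* For $t\in[-1,1]^d$, Step 2 and convexity give $|(Z^g)^\top t|\le C\sqrt{Nd}$. By (3),
$$|(R^g)^\top t|\le Cd\sqrt N\rho^{3/2}\le C\eta\sqrt{Nd}.$$
Put $\tilde Z^g=Z^g+R^g$. Steps 1 and 2 and the Cauchy–Schwarz inequality give
$$\|\tilde Z\tilde Z^\top/N-I\|_\square\le C\eta,\qquad\|\tilde Z^\psi\tilde Z^\top/N\|_\square\le C\eta,\qquad\|\tilde Z^g\tilde Z^\top/N\|_\square\le C.$$
By (3), $Y=P\tilde Z$ and $Y^g=\operatorname{diag}(\gamma^g)\beta Y+\tilde Z^g$. So (F1) and (F2) give
$$\|YY^\top/N-M\|_\square\le C\eta,\qquad\|Y^\psi Y^\top/N-\Lambda BM\|_\square\le C\eta,\qquad\|Y^gY^\top/N\|_\square\le C. \tag{9}$$

*Step 4: empirical normalization.* Let $D$ be diagonal with $D_{vv}=n/|x_v|^2=1+O(\rho')$. Then $\hat M=DYY^\top D/N$.

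Also $\check x_v=x_v^\psi-p_vx_v$, where $p_v=\langle x_v^\psi,x_v\rangle/|x_v|^2=O(\rho')$. Hence
$$\ell(\check x_v)=y_v^\psi-p_v\big(y_v^{\mathrm{id}+\psi}-y_v^\psi-y_v\big)+p_v^2\,y_v .$$
By (F1) and the last bound in (9), $\hat M$ and $\hat J$ are within $C\rho'$ in cut norm of $YY^\top/N$ and $Y^\psi Y^\top/N$. The theorem follows from (9). ∎

### B.3 Interventional Coarsenings

**Proof of Theorem 6.** We may assume $n\le d$, since the lower bound on $\delta$ makes the required sample size at most $d$. Choose the topological order so that it lists $\pi_1,\dots,\pi_k$ in turn. Work on the events of Theorem 5 and Lemma 16.

Fix $i<j$ and write $\pi=\pi_j$. Let $A$ and $b$ be as in Algorithm 1, and put
$$P^\pi=(I-B_{\pi\pi})^{-1},\qquad H=P^\pi B_{\pi A},\qquad\theta_v=(H\mathbf 1_{\pi_i})_v .$$
By (F2), $H$ is diffuse and $\theta_v\ge\sum_{u\in\pi_i}B_{vu}$. If there is no edge from $\pi_i$ to $\pi$, then $\theta_v=0$ for all $v\in\pi$. It therefore suffices to prove, for all $i,j,v$, that
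$$|\hat M_{vA}b-\theta_v|\le C\big(\sqrt{d\log d}/n+\eta\big), \tag{10}$$
because our hypotheses make the right side smaller than $\delta/2$.

The set $A$ contains all its ancestors, so $M_{AA}=M(B_{AA})$. The vector $b^*=(I-B_{AA})^\top(I-B_{AA})\mathbf 1_{\pi_i}$ solves $M_{AA}b^*=\mathbf 1_{\pi_i}$. It satisfies $|b^*|_\infty\le C_0$ for a suitable $C_0$. By optimality of $b$ and Theorem 5,
$$|\hat M_{AA}b-\mathbf 1_{\pi_i}|_1\le|(\hat M-M)_{AA}b^*|_1\le C\eta d. \tag{11}$$

Let $T=\sum_{u\in A}D_{uu}b_uy_u$, which depends only on the data of $A$. We have $|T|^2=Nb^\top\hat M_{AA}b\le CNd$, and (6) gives $\|[T]\|\le Cd$. Solving (3) on $\pi$ gives $Y_\pi=HY_A+P^\pi(Z_\pi+R_\pi)$. Therefore
$$\frac{\hat M_{vA}b}{D_{vv}}=\big(HD_{AA}^{-1}\hat M_{AA}b\big)_v+\frac1N\sum_{u\in\pi}P^\pi_{vu}\langle z_u,T\rangle+\frac1N\sum_{u\in\pi}P^\pi_{vu}\langle r_u,T\rangle .$$

We bound the three terms in turn.

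- The first is $\theta_v+O(\eta)$, by (11) and because $H$ is diffuse.
- For the second, apply Lemma 15 with $A_u=P^\pi_{vu}[T]$ for $u\in\pi$ and $A_u=0$ otherwise. Since $\sum_u(P^\pi_{vu})^2\le C$, we may take $\alpha_1=C\sqrt{Nd}$, $\alpha_2=Cd$ and $\tau=4\log d$. The term is then $O(\sqrt{d\log d}/n)$, except with probability $2d^{-4}$.
- The third is at most $C\rho^{3/2}\sqrt d\le C\eta$, by Cauchy–Schwarz and $\sum_uP^\pi_{vu}\le C$.

There are at most $d^2$ pairs $(v,i)$. A union bound, together with $D_{vv}=1+O(\eta)$, proves (10). ∎

**Proof of Corollary 7.** Condition on the weights. An empirical distribution function based on $m$ samples has uniform error above $t$ with probability at most $2e^{-2mt^2}$ (Massart, 1990). So with probability at least $1-1/d$, all $d|\mathcal I|$ marginal distribution functions are estimated to within $\delta/5$.

An intervention does not change the law of a variable unless it targets that variable or one of its ancestors. Under $\delta$-soundness, thresholding the empirical Kolmogorov distances at $\delta/2$ therefore recovers all signatures.

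Along an edge, the signature can only grow. So ordering the signature classes by the size of their signature, with a fixed rule for ties, gives ordered parts to which Theorem 6 applies. The true ordered partition is deterministic, so a union bound completes the proof. ∎

### B.4 Stability

**Lemma 17.** *Let $\|E\|_\square\le\delta\le1$, and suppose that the strictly lower triangular part $E^-$ of $E$ is diffuse. Then $\|E^-\|_\square\le C\delta\log(2/\delta)$.*

*Proof.* Halve $[d]$ recursively $j$ times. The pairs $v>u$ that are first separated at a given level form rectangles. These rectangles have disjoint row sets and disjoint column sets.

Give each rectangle an independent random sign. Multiply its rows and its columns of $E$ by that sign, and multiply all other rows and columns by zero. The expectation of the result is the restriction of $E$ to these rectangles. By (F1), this restriction has cut norm at most $\delta$.

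At most $d^2/2^j$ pairs are never separated. So $\|E^-\|_\square\le j\delta+C2^{-j}$. Take $j=\lceil\log_2(2/\delta)\rceil$. ∎

**Lemma 18.** *Let $B,B'$ be nonnegative diffuse matrices with acyclic supports, and suppose $\|M(B)-M(B')\|_\square\le\delta\le1$.*

- *(a) If both supports have depth at most $h$, then $\|B-B'\|_\square\le C_h\,\delta^{2^{-h}}$.*
- *(b) Let $\Lambda,\Lambda'$ be diagonal with entries in $[1/C_0,C_0]$. If $\|\Lambda BM(B)-\Lambda'B'M(B')\|_\square\le\delta$, then $\|B-B'\|_\square\le C\delta\log(2/\delta)$.*

*Proof.* Both claims are trivial when $\delta$ is bounded below, so we assume it is small.

(a) We use induction on $h$. For $h=0$ both matrices vanish.

We first show that the two matrices have nearly the same sources. Let $A$ and $A'$ be the sets of zero rows of $B$ and $B'$. Then $\mathbf 1_A^\top(M(B)-I)\mathbf 1_A=0$. By (F2), $M(B')-I\ge B'B'^\top$ entrywise. Hence
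$$\delta d\ge|B'^\top\mathbf 1_A|^2\ge(\mathbf 1_A^\top B'\mathbf 1)^2/d .$$
So setting the rows of $B'$ in $A$ to zero changes $B'$ by at most $\sqrt\delta$ in cut norm. The same holds for the rows of $B$ in $A'$.

Make both changes. Now both matrices have zero rows on $A^*=A\cup A'$, and $\|M(B)-M(B')\|_\square\le C\sqrt\delta$ by (F2).

Next we remove these sources. Write $B=F+R$, where $F$ keeps the columns in $A^*$ and $R$ keeps the others. Write $B'=F'+R'$ in the same way. Every path of length $h$ in either original support starts in $A^*$. So $R$ and $R'$ have depth at most $h-1$.

Put $H=(I-R)^{-1}F$. Since $F^2=FR=0$, we have $(I-B)^{-1}=(I-R)^{-1}+H$. The rows and columns of $R$ in $A^*$ vanish, so
$$M(B)=M(R)+H+H^\top+HH^\top .$$
Thus $H$ is the block of $M(B)$ with rows outside $A^*$ and columns in $A^*$. The same holds for $H'=(I-R')^{-1}F'$ and $M(B')$.

It follows that $\|H-H'\|_\square\le C\sqrt\delta$. Since $H$ and $H'$ are diffuse, (F1) then gives $\|M(R)-M(R')\|_\square\le C\sqrt\delta$. By induction, $\|R-R'\|_\square\le C_h\delta^{2^{-h}}$. Finally, $F=(I-R)H$ and $F'=(I-R')H'$ give the same bound for $F-F'$.

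(b) The hypotheses and (F1) give $\|(\Lambda B-\Lambda'B')M(B)\|_\square\le C\delta$. Multiply on the right by $M(B)^{-1}=(I-B)^\top(I-B)$ and on the left by $\Lambda'^{-1}$. This shows that $B''=\Lambda'^{-1}\Lambda B$ satisfies $\|B''-B'\|_\square\le C\delta$.

The matrix $B''$ has the same support as $B$. So both are strictly lower triangular in one order. By (F2), $\|M(B)-M(B'')\|_\square\le C\delta$.

With $P=(I-B)^{-1}$ and $P''=(I-B'')^{-1}$, we have the identity
$$(I-B'')\big(M(B)-M(B'')\big)(I-B)^\top=(B-B'')P+\big((B-B'')P''\big)^\top .$$
The left side has cut norm at most $C\delta$. On the right, the first term is diffuse and strictly lower triangular, and the second is strictly upper triangular. Lemma 17 gives $\|(B-B'')P\|_\square\le C\delta\log(2/\delta)$. Multiply by $I-B$ and use the triangle inequality. ∎

### B.5 Observational Coarsenings

**Proof of Theorem 10.** Take $\zeta=c_h\varepsilon^{2^h}$ in case (a) and $\zeta=c\varepsilon/\log(2/\varepsilon)$ in case (b). For $d\ge d_0$, Theorem 5 applies. With probability at least $1-C/d$, the matrices $\hat M-I$ and $\hat J$ are then within $\zeta$ in cut norm of the diffuse matrices $M-I$ and $\Lambda BM$. We work on this event.

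Take $C_0$ so large that $B$ has entries in $[0,C_0/d]$ and, in case (b), $\Lambda$ has diagonal entries in $[1/C_0,C_0]$.

*Compression.* Alon and Naor (2006) give a deterministic polynomial-time algorithm that, for any matrix $A$, finds sign vectors $s,t$ with $s^\top At\ge c_*d\,\|A\|_\square$. Here $c_*>0$ is an absolute constant.

Let $\hat S$ be a matrix to be compressed, and let $S^\circ$ be the diffuse matrix within $\zeta$ of it. Start from $S=0$ and run the Alon–Naor algorithm on $\hat S-S$. If $s^\top(\hat S-S)t\ge2\zeta d$, add $\zeta st^\top/d$ to $S$ and repeat. Otherwise stop.

At each update, $s^\top(S^\circ-S)t\ge\zeta d$. So $\|S^\circ-S\|_F^2$ falls by at least $2\zeta^2-\zeta^2=\zeta^2$. It starts at $\|S^\circ\|_F^2\le C$. The loop therefore stops within $C/\zeta^2$ rounds, and we cap it there on all inputs. At the end,
$$\|S-S^\circ\|_\square\le(1+2/c_*)\zeta .$$
Let $\mathcal C$ be the partition generated by all the sign vectors used. It has at most $2^{C/\zeta^2}$ cells.

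*A good candidate exists.* The same loop, applied to $B$ itself, gives a block-constant matrix within $C\zeta$ of $B$. Refine its partition in three ways:

- by $\mathcal C$;
- in case (b), by the value of $\Lambda_{vv}$, rounded to a grid of mesh $\zeta$ in $[1/C_0,C_0]$;
- by *layers*. In case (a), the layer of $v$ is the length of the longest path ending at $v$. In case (b), the layers are $\lceil1/\zeta\rceil$ nearly equal intervals of the topological order.

The number of parts is at most some $k_1$ that does not depend on $d$.

Averaging over the blocks of a partition does not increase the cut norm, and it fixes every matrix that is constant on those blocks. So the block average of $B$ is within $C\zeta$ of $B$. Modify this average as follows.

1. Set all blocks within a layer to zero.
2. Round all entries down to multiples of $\zeta/d$.
3. Shrink each part so that its size is a multiple of $\lfloor\zeta d/k_1\rfloor$. In each cell of $\mathcal C$, collect the removed variables in one extra part with no edges.

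Each step costs at most $C\zeta$ in cut norm. All remaining edges go forward between layers. We obtain a labeled DAG with at most $k_0=2k_1$ parts, of depth at most $h$ in case (a). In case (b), let $\Lambda'$ hold the rounded values, with any grid value on the extra parts. By (F1) and (F2), this candidate has objective value at most $C\zeta$.

*The list.* The objective does not change when variables are permuted within cells of $\mathcal C$. Up to such permutations, a candidate of the above form is determined by its labels and by the cell, size and value of $\Lambda'$ of each part. The number of choices is bounded independently of $d$.

Algorithm 2 lists one representative of each choice. The matrices in its objective are constant on the blocks of the candidate's partition. So their cut norms can be computed exactly, by trying all sign vectors that are constant on parts. This proves the bound on the run time.

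*Correctness.* The minimizer $(B',\Lambda')$ has objective value at most $C\zeta$. Hence $\|M(B')-M\|_\square\le C\zeta$. In case (b) we also have $\|\Lambda'B'M(B')-\Lambda BM\|_\square\le C\zeta$. Lemma 18 and the choice of $\zeta$ give $\|B'-B\|_\square\le\varepsilon$. ∎

**Proof of Corollary 11.** Let $\varepsilon_0=\mu^2/(10L^5)$ and apply Theorem 10 with $\varepsilon=\varepsilon_0$. Choose a separated labeled DAG $G'$ whose matrix is within $2\varepsilon_0$ of the output's matrix. One exists, since $G^*$ qualifies. Then $\|B^{G'}-B^{G^*}\|_\square\le4\varepsilon_0$.

Call the intersection of a part of $G'$ with a part of $G^*$ *large* if it has at least $\mu d/L^2$ variables. Each graph has at most $L$ parts, so every part contains a large intersection. Between any two large intersections, the labels of the two graphs differ by at most $4\varepsilon_0L^4/\mu^2<1/(2L)$.

Suppose a part of one graph contained two large intersections. Then the two corresponding parts of the other graph would differ by less than $1/L$ in all their labels. This contradicts separation.

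So the large intersections match the parts of the two graphs bijectively, and they cover all but $\mu d$ variables. Nonzero labels are at least $1/L$, so the matching preserves edges and non-edges. ∎

### B.6 Lower Bounds

**Proof of Theorem 12.** Parts 1 and 2 use one family of models. Split $V$ into $V_1$ and $V_2$, of sizes $m_1=\lceil d/2\rceil$ and $m_2=\lfloor d/2\rfloor$. The variables in $V_1$ are independent standard normals. Each $v\in V_2$ is either *inactive*, with $X_v=e_v$, or *active*, with
$$X_v=\sum_{u\in V_1}w_{vu}X_u+\sqrt{1-\delta}\,e_v,\qquad\beta_{vu}=\delta/m_1 .$$

Given the data of $V_1$, the vectors $x_v$ for $v\in V_2$ are independent. An inactive one has law $N(0,I)$. An active one has law $N(0,I+\Delta)$, where
$$\Delta=\delta\Big(\frac1{m_1}\sum_{u\in V_1}x_ux_u^\top-I\Big),\qquad\mathbb E\|\Delta\|_F^2=\frac{\delta^2n(n+1)}{m_1}\le\frac{4\delta^2n^2}d. \tag{12}$$
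If $\|\Delta\|\le1/2$, the $\chi^2$-divergence of the active law from the inactive law is
$$\det(I-\Delta^2)^{-1/2}-1\le e^{\|\Delta\|_F^2}-1. \tag{13}$$

*Part 1.* Use one intervention, which replaces the variables of $V_2$ by independent $N(2,1)$ variables. It is $\delta$-sound, and its data have the same law in every model of the family.

Compare two hypotheses. Under the first, no variable is active. Under the second, one uniformly chosen variable is active. In both, $G^{\mathcal I}$ has parts $V_1$ and $V_2$. It has no edge under the first and an edge of strength $\delta$ under the second.

Suppose $n\le c\sqrt{d\log d}/\delta$. Then $n=o(d)$. So the sample covariance matrix in (12) converges to $I$ in operator norm (Vershynin, 2018, Theorem 4.6.1), and $\|\Delta\|\le1/2$ with probability $1-o(1)$. By Markov's inequality, $\|\Delta\|_F^2\le\frac12\log d$ with probability at least $1-8c^2$.

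Given the data of $V_1$, the likelihood ratio of the two hypotheses is an average of $m_2$ independent ratios. When both events hold, (13) bounds its variance by $\sqrt d/m_2=o(1)$. The total variation distance between the hypotheses is therefore at most $8c^2+o(1)$. This is less than $1/3$ for small $c$, so no procedure succeeds under both.

*Part 2.* We also consider a second version of the family, in which $\tanh$ is applied to each variable of $V_2$. Its data are a fixed function of the data of the first version. Every $\tanh$ unit has total input variance $1$ in the recursion of Assumption 1. By Example 9, the second version satisfies Assumption 8(b) with an absolute constant.

In both versions, a row of $B$ sums to $\nu\delta$ if its variable is active and to $0$ otherwise. Here $\nu>0$ is an absolute constant, equal to $1$ in the first version. Set $\delta=100\varepsilon/\nu$, and activate each variable of $V_2$ by an independent fair coin.

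Suppose $n\le c\sqrt d/\varepsilon$ with $c$ small. By (12), $\|\Delta\|_F^2\le0.01$ with probability at least $0.99$. By (13), the active and inactive laws are then within $0.051$ in total variation. So any guess of any one coin is wrong with probability at least $0.46$.

If $\|\hat B-B\|_\square\le\varepsilon$, then $|\hat B\mathbf 1-B\mathbf 1|_1\le\varepsilon d$. Thresholding the row sums of $\hat B$ at $50\varepsilon$ then gets at most $d/50$ coins wrong. A successful estimator would thus make at most $m_2/3+d/50<0.46\,m_2$ errors in expectation. This is a contradiction.

*Part 3.* Let $u\to v$ be the edge. Reveal all weights to the tester. In the model without the edge, reveal an unused independent copy of $w_{vu}$, so that the weights have the same law in both models.

Given the weights, the two densities differ only in the factor for $X_v$. So the Kullback–Leibler divergence is
$$\frac{n\,\mathbb E[w_{vu}^2X_u^2]}{2\omega_v^2}=\frac{n\beta_{vu}\sigma_u^2}{2\omega_v^2}\le\frac{Cn}d .$$
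Pinsker's inequality gives the claim. ∎

**Proof of Proposition 13.** Let $K$ be a Wishart matrix with $2d$ degrees of freedom and scale matrix $I/(2d)$. Draw the samples from $N(0,K^{-1})$.

Fix any order of $V$. The Bartlett decomposition writes $K=T^\top T$, where $T$ is lower triangular in that order and has independent entries. Below the diagonal they are $N(0,1/(2d))$. Each $2d\,T_{vv}^2$ is chi-squared, with between $d+1$ and $2d$ degrees of freedom. With probability $1-o(1)$, every $T_{vv}^2$ lies in $[1/4,2]$.

Condition on such a diagonal. The equations $TX=e$ then form a linear Gaussian diffuse model on the complete DAG with the chosen order. It has $\beta_{vu}=1/(2dT_{vv}^2)$ and $\omega_v^2=T_{vv}^{-2}$. Hence $B_{vu}\ge c/d$ whenever $u$ precedes $v$, for an absolute constant $c$.

Apply this to an order and to its reverse. The data have the same law in both cases, for every $n$. The influence of the first half of $V$ on the second half is at least $cd/5$ in one case and zero in the other. So no estimator can be within $c/11$ of $B$ in cut norm with probability $2/3$ on all of these models. ∎
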